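# Metric circulant TSP: The exact integrality gap for every number of vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beal, Bouabida, Gutekunst, and Rustad showed that every two-stripe circulant instance has an Eulerian tour within a factor 10/9 of a simple lower bound, which is the value of the subtour LP. We ask how the best such factor depends on the number of vertices $n$ when any number of stripes is allowed. For every $n\ge 3$, we give a formula for the integrality gap of the subtour LP on symmetric, metric circulant instances with $n$ vertices. The gap is at most 10/9, equals 10/9 exactly when 6 divides $n$, and equals 1 exactly when $n$ is a prime or the square of a prime. We also obtain a deterministic 10/9-approximation algorithm for all such instances, and an exact solution of the two-stripe Eulerian tour problem.

*Keywords:* Traveling Salesman Problem, Circulant, Integrality gap

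## 1. Introduction and metric circulant TSP

In the symmetric Traveling Salesman Problem (TSP), we seek a cheapest Hamiltonian cycle in a complete graph with edge costs. The standard lower bound is the *subtour LP*: minimize $\sum_e c_ex_e$ over $0\le x\le 1$, subject to $x(\delta(v))=2$ for each vertex $v$ and $x(\delta(S))\ge 2$ for each nonempty proper vertex set $S$. Its *integrality gap* on a class of instances is the supremum of the ratio between the TSP optimum and the LP optimum. For metric costs the gap is conjectured to be 4/3. Exact values for a fixed number of vertices have come from computer enumeration in small cases (see Benoit and Boyd [2]).

We study *circulant* instances. The vertex set is $\mathbb Z_n$ with $n\geq 3$, and the edge $\{u,v\}$ costs $c(u-v)$, where $c(x)=c(-x)\in[0,\infty]$. The edges with difference $\pm x$ form a *stripe*. We assume that the elements of finite cost generate $\mathbb Z_n$. A *tour* is a closed walk that visits every vertex, or equivalently a connected, spanning, Eulerian multigraph. We write $\mathrm{OPT}$ for the minimum cost of a tour. This is the TSP optimum of the metric completion, which is again circulant, and we write $\mathrm{LP}$ for the subtour LP value of that completion. Our subject is
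$$\gamma(n):=\sup\{\mathrm{OPT}/\mathrm{LP}:\text{ circulant instances on }\mathbb Z_n\text{ with }\mathrm{LP}>0\},$$
the integrality gap of metric circulant TSP on $n$ vertices. Zero costs are allowed. Forbidding them would not change the supremum, since adding $\varepsilon$ to every cost of a metric instance adds $n\varepsilon$ to both values.

Van der Veen, Van Dal, and Sierksma [12] gave a combinatorial lower bound for circulant TSP. Gutekunst and Williamson [11] proved a conjecture of de Klerk and Dobre [4] that this bound equals the subtour LP value. They also showed that the gap is 2 when the triangle inequality is not required. For metric circulant instances, the best published approximation factor that we know of is the 4/3 of Gerace and Irving [7].

Our question combines two results of Beal, Bouabida, Gutekunst, and Rustad [1]. First, they showed that the lower bound is attained when $n$ is the square of an odd prime, as it is for prime $n$ by Garfinkel [5]. (Gutekunst [9] later studied how the factorization of $n$ affects a related polytope.) Second, when only two stripes have finite cost, they found a tour within 10/9 of the bound. In our notation, the first result says that $\gamma(p^2)=1$, and the second bounds the ratio on a small family of instances for every $n$. We determine the whole function $\gamma$, in three steps:

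- In Section 3, we give an exact formula for $\mathrm{OPT}$ on two-stripe instances, in place of the 10/9-approximation of [1]. The lower bound comes from a short parity argument. The same argument reproves the lower bound in the solution of the Hamiltonian two-stripe problem by Gutekunst, Jin, and Williamson [10].
- In Section 4, we show that $\mathrm{OPT}\le\frac{10}{9}\mathrm{LP}$ for any number of stripes, and that this is tight. The proof gives a deterministic 10/9-approximation algorithm for metric circulant TSP, improving the factor 4/3 of [7].
- In Section 5, we compute $\gamma(n)$ for every $n\ge3$. In particular, the primes and the squares of primes are the only values of $n$ for which the lower bound is always attained.

Section 2 sets up the lower bound and the two constructions used throughout.

## 2. Preliminaries: the subtour bound and lifting tours

We first list the stripes that matter for the lower bound.

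**Definition 2.1.** Let $H_0=\{0\}$. While $H_{i-1}\ne\mathbb Z_n$, let $a_i$ be a cheapest element outside $H_{i-1}$ and set $H_i=H_{i-1}+\langle a_i\rangle$. The resulting sequence $H_0\subset\dots\subset H_\ell=\mathbb Z_n$ is a **greedy chain**. We write
$$w_i=c(a_i),\qquad m_i=|H_i|/|H_{i-1}|\ge2,\qquad g_i=n/|H_i|,$$
and we call $g:=g_{\ell-1}=m_\ell$ the **top index**.

Thus $w_1\le\dots\le w_\ell$ and $g_{i-1}=g_im_i$.

**Proposition 2.2** (Gutekunst and Williamson [11, Theorem 3.1]). *The subtour LP value of a circulant instance with finite costs is*
$$g\,w_\ell+\sum_{i=1}^{\ell-1}g_i(m_i-1)w_i. \tag{1}$$

Any walk from 0 to an element outside $H_{i-1}$ takes a step outside $H_{i-1}$, and so costs at least $w_i$. A greedy chain of an instance is therefore also a greedy chain of its metric completion, with the same $w_i$. Hence (1) equals $\mathrm{LP}$ for every instance. The *excess* of a tour is its cost minus $\mathrm{LP}$.

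We describe a walk from 0 by its sequence of steps $W=(s_1,\dots,s_L)$. We put $\sigma(W)=\sum_j s_j$, and we use exponents for repetition. For a subgroup $H$, we call $W$ an **$H$-tour** if it visits every coset of $H$ and $\sigma(W)\in H$. A $\{0\}$-tour is a tour. We will build tours by moving down the greedy chain, one subgroup at a time.

**Example 2.3.** Let $n=12$, with finite costs $c(\pm6)=1$, $c(\pm3)=2$, and $c(\pm4)=4$. Then $H_1=\{0,6\}$, $H_2=\{0,3,6,9\}$, and $\mathrm{LP}=12+6+6=24$. Start with the $H_2$-tour $(4,4,4)$. Inserting a step 3 in each coset of $H_2$ gives a walk that visits all cosets of $H_1$, but it ends outside $H_1$. One extra step repairs this, giving the $H_1$-tour $(3,4,3,4,3,4,3)$. Inserting a step 6 in each coset of $H_1$ now gives the tour
$$0,6,9,3,7,1,4,10,2,8,11,5,9,0.$$
Its excess is 2, the cost of the extra step.

The next lemma counts the extra steps in general. The idea of choosing a direction in each coset comes from the two-stripe constructions in [6, 8] and the prime-squared proof in [1].

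**Lemma 2.4.** *Let $H=H'+\langle a\rangle$ be subgroups of $\mathbb Z_n$, with $m=|H|/|H'|\ge 2$ and $N=n/|H|$. Let $W$ be an $H$-tour. Suppose that $e\ge0$ and that $\sigma(W)$ is congruent modulo $H'$ to a sum of $N+e$ terms $\pm a$. Then inserting $N(m-1)+e$ steps $\pm a$ turns $W$ into an $H'$-tour $W'$. Moreover:*

*(a) we can always take $e\le\lfloor m/2\rfloor$;*

*(b) if $m$ is odd and $m\le N+1$, we can take $e=0$;*

*(c) if $N$ is even and $\sigma(W)=0$, we can take $e=0$ and have $\sigma(W')=0$.*

**Proof.** Write $\sigma(W)\equiv(\epsilon_1+\dots+\epsilon_{N+e})a \pmod{H'}$ with $\epsilon_j=\pm1$. At the first visit to the $j$th coset of $H$, insert $m-1$ steps $\epsilon_ja$. These visit every coset of $H'$ inside that coset of $H$. At the end, append the step $-\epsilon_ja$ for each $j>N$. Since $ma\in H'$, we have $\sigma(W')\equiv\sigma(W)-\sum_j\epsilon_ja\equiv0\pmod{H'}$.

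For (a), write $\sigma(W)\equiv ya \pmod{H'}$ with $|y|\le m/2$. If $|y|\ge N$, take $e=|y|-N$. Otherwise take $e\in\{0,1\}$ so that $N+e$ has the parity of $y$. For (b), the integers $-N,-N+2,\dots,N$ cover all residues modulo $m$. For (c), let half of the signs be positive. □

We call this operation *lifting*. A lift from $H_i$ to $H_{i-1}$ costs the $i$th summand of (1), plus $ew_i$.

The second construction is the standard merging of cycles (see [3, 12]).

**Lemma 2.5.** *Let $H$, $H'$, $a$, and $m$ be as in Lemma 2.4, and let $b$ generate $\mathbb Z_n/H$, which has order $g\ge2$. There is an $H'$-tour with $2(g-1)$ steps $\pm b$ and $gm-2(g-1)$ steps $\pm a$. If $m=2$, its steps can be taken to sum to $0$.*

**Proof.** For $m=2$, use $(b^{g-1},a,(-b)^{g-1},-a)$. For $m\ge3$, place the coset $ib+ja+H'$ in column $i$ and row $j$, where $0\le i<g$ and $0\le j<m$. Each column is a cycle of steps $a$. For $i=0,\dots,g-2$, delete the edge between rows $j$ and $j+1$ from both columns $i$ and $i+1$, and join these columns in those two rows. Use $j=0$ for even $i$ and $j=1$ for odd $i$, so that no edge is deleted twice. The result is a single cycle through all cosets of $H'$. □

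## 3. Two-stripe Eulerian tours

In this section only two stripes have finite cost. After scaling, these costs are $c(\pm a)=w\in[0,1]$ and $c(\pm b)=1$. Let $r\geq 2$ be the order of $a$ and let $g=n/r$. We call $(g,r)$ the *parameters* of the instance. We assume $g\ge3$; for $g\le2$ we have $\mathrm{OPT}=\mathrm{LP}$, as Theorem 4.1 will show. By (1),
$$\mathrm{LP}=g\,(1+(r-1)w).$$

Call an integer $t\ge0$ **closing** if $gb$ is a sum of exactly $t$ terms $\pm a$. Equivalently, $gb=ya$ for some integer $y$ with $|y|\le t$ and $y\equiv t\pmod 2$. Let $k_0$ be the least even $k\ge0$ for which $g+k$ is closing, and let $k_1$ be the least odd one. Either may be $\infty$, but not both.

**Theorem 3.1.** *Consider a two-stripe instance as above, with $g\ge 3$, and let $\mu=\min\{w,1-w\}$. Then*
$$\mathrm{OPT}-\mathrm{LP}=\min\{(g-2)(1-w),\ \ k_0\mu,\ \ w+(k_1-1)\mu\},$$
*where a term is omitted if its $k_0$ or $k_1$ is infinite.*

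The following lemma supplies the lower bound.

**Lemma 3.2.** *Suppose a tour has $n+e$ steps, of which $h<2g-2$ are $\pm b$. Then $h\ge g$, $h\equiv g\pmod2$, and $h+e$ is closing.*

**Proof.** For each vertex $v$ there is a *vertical* edge from $v$ to $v+a$ and a *horizontal* edge from $v$ to $v+b$. The vertical edges form $g$ cycles, which we call columns. (When $r=2$, a column consists of two parallel edges.) The horizontal edges arrange the columns in a cycle, with $g$ boundaries between consecutive columns.

The numbers of times that the tour crosses the boundaries all have the same parity, and at most one of them is zero. If they were even, we would have $h\ge2g-2$. So they are odd, which gives $h\ge g$ and $h\equiv g\pmod 2$.

Let $z$ be the number of vertical edges that the tour does not use. Let $u$ be the number that it uses a positive even number of times. Deleting the unused edges breaks the columns containing them into $z$ paths in total. The tour must enter each of these paths by a horizontal step, so $z\le h$. Counting vertical steps gives
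$$n+e-h\ge n-z+u\qquad\text{and}\qquad n+e-h\equiv n-z-u\pmod 2.$$
The inequality gives $u\le e+z-h\le e$. Therefore
$$z+u\le h+e\qquad\text{and}\qquad z+u\equiv h+e\pmod2. \tag{2}$$

Now let $D$ consist of the horizontal edges used an odd number of times and the vertical edges used an even number of times, including zero. This is the sum modulo 2 of the tour and all the columns, so every vertex has even degree in $D$. Orient $D$ as a union of closed trails.

The net flow $\omega$ of this orientation is the same across every boundary. It is odd, because each boundary contains an odd number of edges of $D$. Also $|\omega|g\le h<2g$, so $\omega=\pm1$. The steps of $D$ sum to zero, and so $gb$ is a sum of $z+u$ terms $\pm a$, one for each vertical edge of $D$. By (2), $h+e$ is closing. □

**Proof (of Theorem 3.1).** A tour with $n+e$ steps, $h$ of them horizontal, has $e\ge0$ and excess
$$(h-g)(1-w)+ew. \tag{3}$$
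If $h\ge2g-2$, this is at least $(g-2)(1-w)$. Otherwise put $k=h-g+e$. By Lemma 3.2, $g+k$ is closing and $k\equiv e\pmod 2$. If $e$ is even, then $k\ge k_0$ and (3) is at least $k_0\mu$. If $e$ is odd, then $k\geq k_1$ and (3) is at least $w+(k_1-1)\mu$.

We now attain each of the three terms. Lemma 2.5 attains the first. Let $k\in\{k_0,k_1\}$ be finite. Lifting the $\langle a\rangle$-tour $b^g$ with $e=k$ gives excess $kw$. This is the required value if $w\le1/2$ or $k\le1$.

Suppose that $w>1/2$ and $k=2j+e$, with $j\ge1$ and $e\in\{0,1\}$. Since $g+k-2$ is not closing, we have $gb=\pm(g+k)a$. Replacing $a$ by $-a$ if needed, assume $gb=-(g+k)a$. We also have $g+k\le r$, since otherwise the multiplier $2r-g-k$ would show that $g+k-2$ is closing. In particular, $2j+1<r$. The walk
$$(-a)^{r-2j-1},\ \ (b,-a,-b,-a)^j,\ \ b,\ \ (-a)^{r-2j-1}$$
visits every vertex of the first two columns once and ends at $b+(2j+2)a$. (This is the path of Gerace and Greco [6, 8], called a GG path in [10].) Continue with
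$$(b,(-a)^{r-1})^{g-2},\ \ b,\ \ a^e.$$
This covers the remaining columns and ends at $gb+(g+k)a=0$. The tour has $n+e$ steps, of which $g+2j$ are horizontal. By (3), its excess is $2j(1-w)+ew$, as required. □

To evaluate the formula, let $\tau\le r/2$ be the least value of $|y|$ with $gb=ya$. The closing integers are
$$\tau,\ \tau+2,\ \tau+4,\ \dots\quad\text{and, if } r \text{ is odd, also}\quad r-\tau,\ r-\tau+2,\ \dots \tag{4}$$
So the extended Euclidean algorithm finds $k_0$ and $k_1$ in $O(\log^2n)$ time. Taking $e=0$ in Lemma 3.2 shows that a Hamiltonian cycle has at least $\min\{g+k_0,\,2g-2\}$ horizontal edges. This is the lower bound in [10, Theorem 2.6].

We will need instances with a prescribed $\tau$.

**Lemma 3.3.** *If $g\ge3$, $r\ge2$, $0\le\tau\le r/2$, and $\gcd(g,r,\tau)=1$, then there is a two-stripe instance with parameters $(g,r)$ and $gb=\tau a$.*

**Proof.** The group $\mathbb Z^2/\langle(r,0),(-\tau,g)\rangle$ has order $gr$. By the Smith normal form and the gcd condition, it is cyclic. Let $a$ and $b$ be the images of $(1,0)$ and $(0,1)$. □

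## 4. Eulerian tours with any number of stripes

For $g\ge3$, define
$$\varphi(g):=\frac{g-2}{g(2g-3)}.$$
This is the function that appears in the two-stripe analysis of [1]. It is strictly decreasing, with $\varphi(3)=1/9$ and $\varphi(4)=1/10$, and it satisfies $\varphi(g)\ge1/(3g)$. We show that the same function bounds the ratio for all instances. We start from analogues of the two tours of [1] on the two highest levels of the greedy chain. The lower levels then contribute enough to $\mathrm{LP}$ to pay for their own extra steps.

**Theorem 4.1.** *Consider a circulant instance whose greedy chain has length $\ell$ and top index $g$. If $\ell=1$ or $g=2$, then $\mathrm{OPT}=\mathrm{LP}$. Otherwise,*
$$\mathrm{OPT}\le(1+\varphi(g))\,\mathrm{LP}\le\tfrac{10}{9}\,\mathrm{LP}.$$
*A tour meeting these bounds can be found with $O(n\log n)$ arithmetic operations.*

**Proof.** If $\ell=1$, use $a_1^n$. If $g=2$, start from the $H_{\ell-1}$-tour $(a_\ell,-a_\ell)$ and apply Lemma 2.4(c) repeatedly. Both tours have excess 0.

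Now let $\ell\ge2$ and $g\ge3$. If $w_\ell=0$, the tours below cost nothing, so we may scale to $w_\ell=1$. Put
$$m=m_{\ell-1},\qquad w=w_{\ell-1},\qquad R=\sum_{i\le\ell-2}(m_i-1)w_i.$$
Since $g_i\ge gm$ for $i\le\ell-2$, formula (1) gives
$$\mathrm{LP}\ge g\,\big(1+(m-1)w+mR\big). \tag{5}$$
By Lemma 2.4(a), the extra steps needed to lift any $H_{\ell-2}$-tour all the way to a tour cost at most $R$.

For the first tour, take the $H_{\ell-2}$-tour of Lemma 2.5 with $a=a_{\ell-1}$ and $b=a_\ell$. It costs $g(1+(m-1)w)+(g-2)(1-w)$. After lifting, its excess $X$ satisfies
$$X\le(g-2)(1-w)+R.$$
If $m=2$, the steps sum to 0 and $g_{\ell-2}=2g$ is even. Lemma 2.4(c) then applies at every level, and the term $R$ can be dropped.

For the second tour, lift the $H_{\ell-1}$-tour $a_\ell^g$. By Lemma 2.4(a), its excess $Y$ satisfies
$$Y\le mw/2+R.$$

Combining the two bounds,
$$X+2(g-2)Y\le(g-2)\big(1+(m-1)w\big)+\theta R,$$
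where $\theta=2(g-2)$ if $m=2$ and $\theta=2g-3$ if $m\ge3$. In both cases $\theta\le(g-2)m$, because $g\ge3$. Hence, by (5),
$$(2g-3)\min\{X,Y\}\le X+2(g-2)Y\le\frac{g-2}{g}\,\mathrm{LP}.$$
So the cheaper tour has excess at most $\varphi(g)\,\mathrm{LP}$.

Finally, $\ell\le\log_2n$, and each level of the greedy chain and each lift takes $O(n)$ operations. □

On a metric instance, shortcutting this tour gives a Hamiltonian cycle within 10/9 of optimal. The factor $1+\varphi(g)$ is best possible for each $g$.

**Proposition 4.2.** *If $g\ge3$ and $2g$ divides $n$, then $\gamma(n)\ge1+\varphi(g)$.*

**Proof.** First let $n=2g$. Apply Lemma 3.3 with $r=2$, taking $\tau=0$ for odd $g$ and $\tau=1$ for even $g$. By (4), $k_0=\infty$ and $k_1=1$. Set $w=(g-2)/(g-1)$. Theorem 3.1 gives $\mathrm{OPT}-\mathrm{LP}=w$, and $w/\mathrm{LP}=w/(g(1+w))=\varphi(g)$.

For a proper multiple $n$ of $2g$, give each $x\in\mathbb Z_n$ the cost of $x\bmod 2g$ in the instance above, with cost 0 when $2g$ divides $x$. Every tour projects to a tour of $\mathbb Z_{2g}$ of the same cost, so $\mathrm{OPT}$ does not decrease. The greedy chain gains one initial level of cost 0, so (1) is unchanged. □

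For $n=6$, this instance is the familiar prism: two triangles with edges of cost 1, joined by three edges of cost 1/2. Its ratio 10/9 is the largest possible for any metric on six vertices [2]. Theorem 4.1 says that no circulant metric of any size is worse.

## 5. The integrality gap and primes

Proposition 4.2 needs $n$ to be even. To handle the remaining cases we introduce a second function. For $g\ge3$ and odd $r\ge3$, let $\psi(g,r)=0$ if $r\le g+1$. Otherwise let
$$\psi(g,r):=\left(\frac{gr}{\alpha}+\frac g\beta\right)^{-1},$$
where
$$\begin{aligned}
&\alpha=1, &&\beta=\min\{g-2,\ r-g\} &&\text{if } g+2\le r\le 2g+3,\\
&\alpha=\tfrac{r-1}{2}-g, &&\beta=\min\{g-2,\ \alpha\} &&\text{if } r\ge 2g+5.
\end{aligned}$$

**Theorem 5.1.** *Let $n\ge3$, and let $p$ denote the smallest odd prime factor of $n$, if there is one. Then*
$$\gamma(n)-1=\begin{cases}
0, & n\text{ is a prime or the square of a prime},\\[2pt]
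1/9, & 6\mid n,\\[2pt]
1/10, & 8\mid n\text{ and }3\nmid n,\\[2pt]
\varphi(p), & n=2s,\ s>1,\ \gcd(s,6)=1,\\[2pt]
\max\left\{\varphi(p),\ \dfrac{s-9}{10s-18}\right\}, & n=4s,\ s>1,\ \gcd(s,6)=1,\\[8pt]
\psi(p,n/p), & n\text{ is odd and composite},\ n\neq p^2.
\end{cases}$$

Some values are shown below.

| $n$ | 6 | 8 | 9 | 10 | 14 | 15 | 21 | 27 | 35 | 45 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\gamma(n)$ | 10/9 | 11/10 | 1 | 38/35 | 82/77 | 19/18 | 25/24 | 31/30 | 77/75 | 61/57 |

We need two lemmas. The first bounds the two-stripe ratio when $r$ is odd. The second extends that bound to longer chains.

**Lemma 5.2.** *Let $g\ge3$ and let $r\ge 3$ be odd. Every two-stripe instance with parameters $(g,r)$ has $\mathrm{OPT}\le(1+\psi(g,r))\mathrm{LP}$. Some such instance attains equality in each of these cases:*

*(i) $r\ge2g+5$;*

*(ii) $g+2\le r\le2g+3$, $g$ is odd, and $\gcd(g,r)=1$;*

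*(iii) $(g,r)=(3,9)$.*

**Proof.** If $r\le g+1$, then Lemma 2.4(b) gives a tour of excess 0. So assume $r\ge g+2$, and put $\kappa=\min\{k_0,k_1\}$. From (4) and $\tau\le(r-1)/2$ we get
$$\kappa\le\max\{1,\tau-g\}\le\alpha\qquad\text{and}\qquad k_0\le r-g.$$

For $A,B>0$, the function
$$w\mapsto\frac{\min\{Aw,\ B(1-w)\}}{g(1+(r-1)w)}$$
increases up to $w=B/(A+B)$ and decreases afterwards. Its maximum on $[0,1]$ is $f(A,B):=(gr/A+g/B)^{-1}$. Note that $f$ is increasing in both arguments, and that $\psi(g,r)=f(\alpha,\beta)$. We now maximize $(\mathrm{OPT}-\mathrm{LP})/\mathrm{LP}$ over $w$, using Theorem 3.1. If $\kappa=0$, the maximum is 0.

Suppose $\kappa=1$. Then $\mathrm{OPT}-\mathrm{LP}=\min\{w,B(1-w)\}$ with $B=\min\{g-2,k_0\}$, so the maximum is $f(1,B)$. If $\alpha=1$, then $B\le\beta$. If $\alpha\ge2$, then $f(1,B)<1/(gr)\le f(2,1)\le f(\alpha,\beta)$. Either way, the maximum is at most $\psi(g,r)$.

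Suppose $\kappa\ge2$. For $w\ge1/2$, all three terms in Theorem 3.1 are nonincreasing in $w$, while $\mathrm{LP}$ increases. So we may assume $w\le1/2$. There $\mathrm{OPT}-\mathrm{LP}=\min\{\kappa w,B(1-w)\}$ with $B=\min\{g-2,\kappa\}$. Since $B/(\kappa+B)\le1/2$, the maximum is $f(\kappa,B)\le f(\alpha,\beta)$.

For equality we use Lemma 3.3. In case (i), take $\tau=(r-1)/2$, which gives $\kappa=\alpha\ge 2$. In case (ii), take $\tau=0$, which gives $k_1=1$ and $k_0=r-g$. In case (iii), take $\tau=2$, which gives $k_1=1$ and $k_0=4$. In each case the maximum computed above is $f(\alpha,\beta)$. □

**Lemma 5.3.** *Suppose that $\mathrm{LP}>0$, $\ell\ge2$, the top index is $g\ge3$, and $n/g$ is odd. Then $\mathrm{OPT}/\mathrm{LP}-1$ is at most the largest of the following numbers:*

- *$\psi(g,m_{\ell-1})$;*
- *$1/(2g_i)$, for each $i\le\ell-2$ with $m_i\ge g_i+2$.*

**Proof.** All of $m_1,\dots,m_{\ell-1}$ are odd. In the cyclic group $\mathbb Z_n/H_{\ell-2}$, the elements $a_{\ell-1}$ and $a_\ell$ define a two-stripe instance with parameters $(g,m_{\ell-1})$. Its LP value is the sum of the two terms of (1) that involve $w_{\ell-1}$ and $w_\ell$. By Lemma 5.2, there is an $H_{\ell-2}$-tour costing at most $1+\psi(g,m_{\ell-1})$ times that sum.

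Now lift this $H_{\ell-2}$-tour. If $m_i\le g_i+1$, level $i$ needs no extra steps, by Lemma 2.4(b). Otherwise its extra steps cost at most $(m_i-1)w_i/2$, by Lemma 2.4(a). This is $1/(2g_i)$ times the $i$th summand of (1). Adding over all levels proves the claim. □

**Proof (of Theorem 5.1).** By Theorem 4.1, for the upper bounds we need only consider instances with $\ell\geq 2$ whose top index $g$ is at least 3. Such a $g$ is a proper divisor of $n$. There is none when $n$ is prime or $n=4$, so $\gamma(n)=1$ in those cases.

*The cases $6\mid n$; $8\mid n$ with $3\nmid n$; and $n=2s$.* The smallest divisor $q\ge3$ of $n$ is $3$, $4$, or $p$, respectively. In each case $2q$ divides $n$. Theorem 4.1 and Proposition 4.2 give $\gamma(n)=1+\varphi(q)$.

*The case $n=4s$.* If $g\ne4$, then $g\ge p$, and Theorem 4.1 gives the bound $\varphi(p)$. If $g=4$, we apply Lemma 5.3 with $m=m_{\ell-1}$, where $p\le m\le s$. For $i\le\ell-2$ we have $1/(2g_i)\le1/(8p)<\varphi(p)$. If $m\le11$, then $\psi(4,m)<1/(4m)<\varphi(p)$. If $m\ge13$, then
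$$\psi(4,m)=\frac{m-9}{10m-18}\le\frac{s-9}{10s-18}.$$
This proves the upper bound.

For the lower bound, Proposition 4.2 attains $\varphi(p)$. When $s\ge13$, Lemma 5.2(i) attains $\psi(4,s)=(s-9)/(10s-18)$. When $s\le11$, we have $s=p\in\{5,7,11\}$, and $\varphi(p)$ is the larger of the two terms.

*The case of odd composite $n$.* Put $r=n/p$. We show that $\gamma(n)=1+\psi(p,r)$. This includes $n=p^2$, since $\psi(p,p)=0$.

For the lower bound we may assume $r\ge p+2$. If $r\ge2p+5$, use Lemma 5.2(i). If $r\le2p+3$ and $r$ is prime, use Lemma 5.2(ii). If $r\le 2p+3$ and $r$ is composite, then $p^2\le r\le2p+3$ forces $(p,r)=(3,9)$, and we use Lemma 5.2(iii).

For the upper bound, we show that each number listed in Lemma 5.3 is at most $\psi(p,r)$. Each nonzero one comes from a pair $(g_i,m_i)$, $1\le i\le \ell-1$, with $g_im_i\mid n$, $g_i\ge p$, and $m_i\ge g_i+2$. If $n=p^2$, there is no such pair. If $n$ is $p^3$ or a product of two distinct primes, the only possible pair is $(p,r)$. It can occur only for $i=\ell-1$, because $g_i$ is composite for $i\le\ell-2$. It then contributes $\psi(p,r)$.

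For every other odd composite $n$, we have $r\ge p(p+2)$. The definition of $\psi(p,r)$ then gives $\alpha\ge(p^2-1)/2$ and $\beta=p-2$. Since $(2p+1)/r\le7/15$, we obtain
$$\frac1{\psi(p,r)}=\frac{2p}{1-(2p+1)/r}+\frac p{p-2}\le\frac{15p}4+3<5p. \tag{6}$$
For $i\le\ell-2$ we have $g_i\ge p^2$, so $1/(2g_i)\le1/(6p)<\psi(p,r)$.

It remains to bound $\psi(g,m)$, where $m=m_{\ell-1}$, $g\ge p$, and $g+2\le m\le r$. If $m\le2g+3$, then
$$\psi(g,m)<\frac1{gm}\le\frac1{p(p+2)}\le\frac1{5p}<\psi(p,r).$$
If $m\ge2g+5$, then
$$\frac1{\psi(g,m)}\ge\frac{2g}{1-(2g+1)/m}+\frac g{g-2}\ge\frac{2g}{1-(2p+1)/r}+\frac g{g-2}.$$
When $g=p$, the right side equals $1/\psi(p,r)$. When $g\ge p+2$, its first term exceeds the first term in (6) by more than 4, while $p/(p-2)\le3$. In both cases $\psi(g,m)\le\psi(p,r)$. □

We close with the two extreme values of $\gamma$.

**Corollary 5.4.** *Let $n\ge3$.*

*(a) $\gamma(n)=10/9$ if and only if $6$ divides $n$.*

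*(b) The bound (1) equals the cost of a cheapest Hamiltonian cycle on every $n$-vertex circulant instance with finite costs, metric or not, if and only if $n$ is a prime or the square of a prime.*

**Proof.** For (a), if $3\nmid n$ then every top index $g\ge3$ has $\varphi(g)\le1/10$. If $n$ is an odd multiple of 3, then $\gamma(n)$ is either 1 or $1+\psi(3,r)$ with $r=n/3\ge5$. In the latter case $\beta=1$ and $r/\alpha>2$, so $\psi(3,r)<1/9$. Theorem 5.1 gives $\gamma(n)=10/9$ when $6\mid n$.

For (b), sufficiency is due to [5] for primes and to [1] for squares of odd primes. For $n=4$, the tours of excess 0 in Theorem 4.1 have four steps, so they are Hamiltonian. For every other $n$, Theorem 5.1 gives $\gamma(n)>1$, so the bound fails on some metric instance. □
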